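# The Least Favourable Data for a Bayesian Sample Size: A One-Responder Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian estimator of sample size (BESS) of Bi and Ji plans a two-arm binary trial by minimizing the posterior probability of success over all 2×2 tables with a given observed difference. We ask which table is the minimizer. It is the most balanced table whenever the posterior mean effect exceeds the margin by at least one responder. This holds at every sample size, and one responder cannot be replaced by any smaller constant. Under the same condition, one incomplete beta function bounds the confidence from below for every table and every stratification of the trial. This bound comes from a new sharp tail inequality for sums of independent beta variables, an analogue of Hoeffding's 1956 theorem on sums of Bernoulli variables. We also prove an analogue of Gleser's majorization theorem, with optimal constant three.

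## 1 Introduction

### 1.1 Motivation

BESS (Bi and Ji, 2024) chooses a sample size at which an assumed observed effect gives a required posterior confidence. With two arms and binary outcomes, the observed effect does not determine the posterior, which also depends on the control response rate. Bi and Ji therefore take the minimum over all compatible tables (their Equation (8)) and compute it by enumeration (their Algorithm 2). They do not identify the minimizer.

A normal approximation suggests the table whose response rates are symmetric about 1/2, because it has the largest variance. But skewness also varies between tables, and we show that this guess can fail even when the posterior mean exceeds the margin. We determine a sharp condition under which it is correct. We also ask whether the planned confidence survives when the final analysis is stratified, for example by centre.

### 1.2 Review of Related Work

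Worst outcome criteria for credible intervals are studied by Joseph et al. (1997) and M'Lan et al. (2008). Pham-Gia and Turkkan (1993) give the density of a difference of two beta variables. For a zero margin and integer parameters, Altham (1969) expresses the posterior probability as a hypergeometric sum.

The closest results in form concern sampling distributions. Hoeffding (1956) proved that, among sums of $M$ independent Bernoulli variables with mean $\mu$, the binomial maximizes the probability of reaching any integer $j\ge\mu+1$. Gleser (1975) extended this comparison to majorization, and Anderson and Samuels (1967) compared binomials with a common mean. Our theorems are modelled on these statements but need different proofs. Bock et al. (1987) and Roosta-Khorasani and Székely (2015) give majorization results for gamma sums, in the weights rather than the shapes.

For a single beta variable, Marchal and Arbel (2017) and Henzi and Dümbgen (2023) give tail bounds, and Portnoy et al. (2024) study crossings of distribution functions. Sub-Gaussian bounds extend to sums, but they lose a great deal at the confidence levels of early-phase trials (Section 6). We know of no earlier extremal theorem of Hoeffding's type for sums of beta variables.

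### 1.3 Main Idea

Call a patient *favourable* if the patient responds on treatment or fails to respond on control. Fixing the observed difference then fixes the number of favourable patients. We compare the trial with a *pooled* one-arm trial that records only this number.

For example, take three patients per arm, uniform priors, a zero margin, and one extra responder on treatment.

| Responders (treatment, control) | (1, 0) | (2, 1) | (3, 2) | Pooled |
|---|---|---|---|---|
| Posterior probability of benefit | $11/14\approx0.786$ | $53/70\approx0.757$ | $11/14\approx0.786$ | $191/256\approx0.746$ |

To prove this ordering in general, we condition on the differences between the log odds of a favourable outcome in the various groups. What remains is a one-dimensional posterior that depends on the data only through the number of favourable patients. These coordinates are the mixed parametrization of Barndorff-Nielsen (1978). For two arms, the conditioning variable is the odds product of Richardson et al. (2017).

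Section 2 gives the model and Section 3 the main results. Section 4 treats sharpness, accuracy and count data. Sections 5 and 6 give a frequentist comparison and an example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Probability Model

Arm $j$ has $n$ patients, $k_j$ responders and response rate $\theta_j$, where $j=1$ is treatment and $j=0$ is control. Fix a margin $\theta^*\in(-1,1)$ and consider
$$H_0:\theta_1-\theta_0\le\theta^*\quad\text{versus}\quad H_1:\theta_1-\theta_0>\theta^*.$$
Let $\xi$ be the posterior probability that $\theta_1-\theta_0>\theta^*$ under independent $\mathrm{Beta}(a,b)$ priors with $a,b>0$.

BESS reweights this prior so that $H_1$ has probability $q\in(0,1)$. If $C_j$ is the mass of $H_j$ before reweighting, the BESS confidence is at least $c$ exactly when
$$\xi\ge\tilde c:=\frac{c(1-q)C_1}{c(1-q)C_1+(1-c)qC_0}.$$
It therefore suffices to study $\xi$.

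Put $N=n+a+b$, $X_1=\theta_1$ and $X_2=1-\theta_0$. A posteriori the $X_i$ are independent $\mathrm{Beta}(s_i,N-s_i)$ variables, with $s_1=a+k_1$ and $s_2=b+n-k_0$. Define
$$m=s_1+s_2-N=k_1-k_0,\qquad r=s_1-s_2=k_0+k_1-n+a-b,\qquad \Delta=m-N\theta^*.$$
The *evidence* is $e=m/n$. The *surplus* $\Delta$ is $N$ times the excess of the posterior mean effect over the margin, so it is measured in responders.

The *imbalance* $r$ indexes the tables with the same evidence, and we write $\xi=\xi(r)$. We allow all real $m,r$ with $|m|+|r|<N$. Exchanging $X_1$ and $X_2$ shows that $\xi(r)=\xi(-r)$.

Finally, let $F(\cdot\,;\alpha,\beta)$ be the $\mathrm{Beta}(\alpha,\beta)$ distribution function. The *pooled confidence* is
$$\xi_P=1-F\Big(\frac{1+\theta^*}{2};\,N+m,\,N-m\Big).\tag{1}$$

## 3 The Least Favourable Data

### 3.1 Two-Arm Trials

Let $\Delta_-$ and $\Delta_+$ be the smaller and the larger of $\theta^*$ and $\operatorname{sgn}\theta^*$, where $\operatorname{sgn}0=0$. We exclude the case $\theta^*=m=0$, in which $\xi\equiv1/2$.

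**Theorem 1.** *Fix $N$, $m$ and $\theta^*$.*

*(a) If $\Delta\ge\Delta_+$, and in particular if $\Delta\ge1$, then $\xi(r)$ is strictly increasing in $|r|$ and $\xi(r)>\xi_P$.*

*(b) If $\Delta\le\Delta_-$, then $\xi(r)$ is strictly decreasing in $|r|$.*

*(c) If $\Delta_-<\Delta<\Delta_+$, then $\xi(r)$ is quasi-concave in $|r|$ when $\theta^*>0$ and quasi-convex in $|r|$ when $\theta^*<0$.*

Appendix A.2 gives the proof. In case (a), the BESS minimum is attained at the table with the smallest $|r|$. In case (b), it is attained at the table with the largest $|r|$, which has an empty cell. For any margin $\theta^*\ge0$, one of these two tables is always a minimizer.

### 3.2 Stratified Trials

The pooled bound extends to any number of beta variables of any sizes. Let $X_i\sim\mathrm{Beta}(s_i,N_i-s_i)$, $i=1,\dots,K$, be independent, with arbitrary real $0<s_i<N_i$. Put
$$M=\sum_iN_i,\qquad S=\sum_is_i,\qquad Y=\sum_iN_iX_i,$$
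so that $EY=S$.

**Theorem 2.** *For $0<t<S$,*
$$\Pr(Y\le t)\le\max_{0\le w\le t}F\Big(\frac{t-w}{M-w};\,S-w,\,M-S\Big).\tag{2}$$
*The right side is the supremum of the left side over all $K$, $N_i$, $s_i$ with totals $M$ and $S$. If $t\le S-1$, the maximum is at $w=0$, so*
$$\Pr(Y\le t)\le F(t/M;\,S,\,M-S).\tag{3}$$

Appendix A.3 gives the proof. Replacing $X_i$ by $1-X_i$ gives the corresponding upper tail bounds.

Now let stratum $\nu$ of a trial have $n_\nu$ patients per arm, with $\sum_\nu n_\nu=n$. Divide the prior weight proportionally, giving the rates $\theta_{j\nu}$ independent $\mathrm{Beta}(an_\nu/n,\,bn_\nu/n)$ priors. The treatment effect is
$$\theta=\sum_\nu\frac{n_\nu}{n}(\theta_{1\nu}-\theta_{0\nu}),$$
and $m$ is the overall difference in responders.

**Corollary 1.** *If $\Delta\ge1$, then $\Pr(\theta>\theta^*\mid\text{data})\ge\xi_P$, whatever the number of strata, their sizes, and the distribution of responders among them.*

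This is (3) for the variables $\theta_{1\nu}$ and $1-\theta_{0\nu}$, whose sizes are $Nn_\nu/n$. Indeed $M=2N$, $S=N+m$, $Y=N(1+\theta)$ and $t=N(1+\theta^*)=S-\Delta$.

For equal sizes, different data sets can also be ranked against each other.

**Theorem 3.** *Suppose $N_1=\dots=N_K$, and fix $S$ and $t\le S-3$. Then $\Pr(Y>t)$ is Schur-convex in $(s_1,\dots,s_K)$. In particular, it is smallest when all the $s_i$ are equal.*

Appendix A.4 gives the proof.

**Remark 1.** The proof of Theorem 2 works conditionally on the differences between the log odds. The bound therefore survives multiplying the prior by any nonnegative function of these differences, provided the result can be normalized. For two arms this allows any function of the odds product $\theta_0\theta_1/\{(1-\theta_0)(1-\theta_1)\}$. When $\Delta\ge1$, the infimum of $\xi$ over these dependent priors is exactly $\xi_P$. It is approached by concentrating the odds product at 1 (see (A.4)).

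### 3.3 Sample Size

Given evidence $e\in(\theta^*,1)$, set $m=ne$ and take the smallest $n$ for which
$$\Delta\ge1\quad\text{and}\quad\xi_P\ge\tilde c.\tag{4}$$
Such an $n$ exists because $\Delta\to\infty$ and $\xi_P\to1$. Both $\Delta$ and $\xi_P$ increase with $m$ at fixed $n$, which gives the following guarantee.

> **Sample size statement.** With $n$ patients per arm, every outcome whose observed difference is at least $e$ gives $\xi\ge\tilde c$. This holds for every control response rate and every stratification covered by Corollary 1.

Here $\tilde c$ is computed under the prior used in the analysis, and $\tilde c=c$ when $q=C_1$.

## 4 Conditions and Properties

### 4.1 Condition: The Constants Are Optimal

**Proposition 1.** *For every $\Delta\in(0,1)$ there is a two-arm trial with uniform priors and surplus $\Delta$ in which $\xi(2)<\xi(0)<\xi_P$. For every $\Delta\in(0,3)$, the Schur-convexity in Theorem 3 fails in an example with $K=3$ and $t=S-\Delta$.*

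Appendix A.5 gives the examples. Thus the constant 1 in Theorem 1(a) and in (3), and the constant 3 in Theorem 3, are the best universal constants.

### 4.2 Property: Accuracy of the Pooled Confidence

**Proposition 2.** *In a two-arm trial with $N>3/2$,*
$$\xi(r)-\xi_P\le\frac{4+r^2}{8N-12}.$$

Appendix A.6 gives the proof. If $a=b$, some table with the given integer $m$ has $|r|\le1$. In case (a) of Theorem 1, the minimum of $\xi$ over tables then lies between $\xi_P$ and $\xi_P+5/(8N-12)$.

### 4.3 Property: Count Data

Consider Poisson outcomes with totals $k_j$ and independent $\mathrm{Gamma}(a,b)$ priors, where $b$ is the rate. For any real margin $\theta^*$, put $m=k_1-k_0$ and $\Delta=m-(n+b)\theta^*$.

**Corollary 2.** *Suppose $\Delta\ge1$, or $\theta^*\le0\le\Delta$. For fixed $n$ and $m$, the probability $\xi$ is nonincreasing in $k_0$ and tends to $1/2$ as $k_0\to\infty$.*

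Appendix A.7 gives the proof. Bi and Ji (2024, Remark 2) show by example that the planned confidence can be lost when the control mean differs from its planned value. Under the condition of Corollary 2, and with evidence at least as planned, this can happen only when the control mean is higher than planned. Planning at an upper bound for the control mean is therefore safe.

## 5 Comparison with the Frequentist Worst Case

The number of favourable patients is a sum of $2n$ independent Bernoulli variables. For an observed difference $m\ge n\theta^*+1$, Hoeffding's theorem gives the exact unconditional $p$-value
$$\sup_{H_0}\Pr(k_1-k_0\ge m)=F\Big(\frac{1+\theta^*}{2};\,n+m,\,n-m+1\Big).$$
For $\Delta\ge1$, our results give
$$\max_{\text{tables}}\,(1-\xi)\le F\Big(\frac{1+\theta^*}{2};\,n+m+a+b,\,n-m+a+b\Big).$$
The first is a worst case over parameters and the second a worst case over data. The two right sides differ only by the prior weight and a continuity correction.

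## 6 Demonstration with a Dose Optimization Trial

Bi and Ji (2024, Section 6.1) consider a non-inferiority comparison with $\theta^*=-0.05$ and $a=b=1/2$. With $n=20$ we have $\Delta=m+1.05$. By Theorem 1, the most balanced table is least favourable for $m\ge-1$, and the most extreme table is least favourable for $m\le-3$. Only $m=-2$ needs a search. For $e=0$, the least favourable outcome is 10 responders in each arm, and $\xi_P=1-F(0.475;21,21)\approx0.626$.

For planning, take $e=0$ and $\tilde c=0.7$. Rule (4) gives $n=55$ per arm. By comparison, the sub-Gaussian variance bound $1/\{4(N+1)\}$ of Marchal and Arbel (2017) gives $1-\xi\le\exp\{-(N+1)\Delta^2/N^2\}$ for all tables. That bound needs $n=480$ to certify the same confidence.

## 7 Discussion

With a surplus of one responder, the minimization in BESS reduces to one known table. The closed form (1) is within $O(1/N)$ of the minimum for symmetric priors and remains a valid lower bound under stratification.

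Two questions remain open. Our proofs require each beta variable to be weighted by its own size, so they do not cover the risk difference under unequal allocation. Also, although Schur-convexity requires a surplus of three, we do not know whether a surplus of one already makes equal $s_i$ least favourable when $K\ge3$.

## Appendix

### A.1 A Conditional Identity for Two Arms

If $X\sim\mathrm{Beta}(s,N-s)$, then $\eta=\operatorname{logit}X$ has density proportional to $\exp(s\eta)(1+\exp\eta)^{-N}$. Write
$$\operatorname{logit}X_1=u+\ell,\qquad \operatorname{logit}X_2=u-\ell,\qquad \kappa=\cosh\ell,\qquad D=\cosh u+\kappa.$$
Since $(1+\exp(u+\ell))(1+\exp(u-\ell))=2D\exp u$, the pair $(u,\ell)$ has density proportional to $\exp(mu+r\ell)D^{-N}$. Moreover,
$$T:=X_1+X_2-1=\frac{\sinh u}{D},\qquad \partial_uT=\frac{1+\kappa\cosh u}{D^2}>0,\qquad \partial_\kappa T=-\frac{\sinh u}{D^2}.$$

For $\phi\in C^2[-1,1]$ define
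$$J_\phi(\kappa)=\int_{\mathbb R}\phi(T)\exp(mu)D^{-N}du,\qquad R_\phi(\kappa)=\int_{\mathbb R}\phi''(T)\exp(mu)D^{-N-2}du,$$
and let $J=J_1$. Then $\rho_\phi(\kappa):=E[\phi(T)\mid\kappa]=J_\phi/J$ does not depend on $r$.

The density of $|\ell|$ is proportional to
$$\cosh(r\ell)\,J(\cosh\ell),\qquad \ell>0.\tag{A.1}$$
For $r_2>r_1\ge0$, the ratio $\cosh(r_2\ell)/\cosh(r_1\ell)$ is strictly increasing in $\ell>0$. Hence the expectation of a bounded monotone function of $\kappa$ is monotone in $|r|$ in the same direction, and strictly so if the function is strictly monotone.

**Lemma 1.** *For $\kappa>1$,*
$$(\kappa^2-1)^{N+1/2}J(\kappa)^2\rho_\phi'(\kappa)=-\int_1^\kappa(v^2-1)^{N-1/2}J(v)R_\phi(v)\,dv.$$

*Proof.* Let $\mathcal L=(\kappa^2-1)\partial_\kappa^2+(2N+1)\kappa\,\partial_\kappa+N^2$. Using $\cosh u=D-\kappa$ and $\sinh^2u=(D-\kappa)^2-1$, we find
$$\partial_u^2D^{-N}=N^2D^{-N}-N(2N+1)\kappa D^{-N-1}+N(N+1)(\kappa^2-1)D^{-N-2}=\mathcal LD^{-N}.$$
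Thus $\partial_u^2-\mathcal L$ annihilates $D^{-N}$. It commutes with $\partial_u$, so it also annihilates $TD^{-N}=-N^{-1}\partial_uD^{-N}$.

By the chain rule, $(\partial_u^2-\mathcal L)[\phi(T)D^{-N}]$ is a combination of $\phi(T)$, $\phi'(T)$ and $\phi''(T)$ whose coefficients do not depend on $\phi$. The two cases just treated show that the first two coefficients vanish. The third is $D^{-N}\{(\partial_uT)^2-(\kappa^2-1)(\partial_\kappa T)^2\}$. The identity
$$(1+\kappa\cosh u)^2=D^2+(\kappa^2-1)\sinh^2u\tag{A.2}$$
therefore gives
$$(\partial_u^2-\mathcal L)[\phi(T)D^{-N}]=\phi''(T)D^{-N-2}.$$

Multiply by $\exp(mu)$ and integrate over $u$. The function $\phi(T)D^{-N}$ and its first two derivatives are $O(\exp(-N|u|))$, locally uniformly in $\kappa$, and $|m|<N$. We may thus integrate by parts and differentiate under the integral. This gives
$$(\mathcal L-m^2)J_\phi=-R_\phi,\qquad(\mathcal L-m^2)J=0.$$
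Consequently
$$\big[(\kappa^2-1)^{N+1/2}(JJ_\phi'-J_\phi J')\big]'=-(\kappa^2-1)^{N-1/2}JR_\phi.$$
The bracket vanishes at $\kappa=1$, and integration proves the lemma. ∎

### A.2 Proof of Theorem 1

Let $\rho(\kappa,\delta)=\Pr(T>\delta\mid\kappa)$, which is smooth on $[1,\infty)\times(-1,1)$. Since $u\mapsto T$ is an increasing bijection onto $(-1,1)$, we can define $g_\kappa$ by
$$g_\kappa(T)=\frac{\exp(mu)D^{-N-2}}{\partial_uT}=\frac{\exp(mu)D^{-N}}{1+\kappa\cosh u}.$$

Take $\phi$ with $\phi(-1)=0$ and $\phi'\in C_c^\infty(-1,1)$. Then
$$\rho_\phi(\kappa)=\int\phi'(\delta)\rho(\kappa,\delta)\,d\delta,\qquad R_\phi(\kappa)=\int\phi''g_\kappa=-\int\phi'g_\kappa'.$$
As $\phi'$ is arbitrary, Lemma 1 yields
$$(\kappa^2-1)^{N+1/2}J(\kappa)^2\,\partial_\kappa\rho(\kappa,\delta)=\int_1^\kappa(v^2-1)^{N-1/2}J(v)\,g_v'(\delta)\,dv.\tag{A.3}$$

By (A.2),
$$\partial_u\log g_\kappa(T)=m-NT-\frac{\kappa\sinh u}{1+\kappa\cosh u}=m-NT-\frac{\kappa T}{\sqrt{1+(\kappa^2-1)T^2}}.$$
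Hence $g_v'(\theta^*)$ has the sign of $\Delta-\chi(v)$, where
$$\chi(v)=\frac{v\theta^*}{\sqrt{1+(v^2-1)\theta^{*2}}}.$$
If $\theta^*\ne0$, then $\chi$ moves strictly monotonically from $\theta^*$ at $v=1$ towards $\operatorname{sgn}\theta^*$ as $v\to\infty$. If $\theta^*=0$, then $\chi\equiv0$.

*Cases (a) and (b).* At $\delta=\theta^*$, the integrand in (A.3) is positive for all $v>1$ in case (a) and negative in case (b). So $\rho(\kappa,\theta^*)$ is strictly increasing or strictly decreasing in $\kappa$, respectively. By (A.1), $\xi(r)=E\rho(\kappa,\theta^*)$ has the same monotonicity in $|r|$.

At $\kappa=1$ we have $X_1=X_2$, and $u$ has density proportional to $\exp((N+m)u)(1+\exp u)^{-2N}$. So $X_1\sim\mathrm{Beta}(N+m,N-m)$ and
$$\rho(1,\theta^*)=\xi_P.\tag{A.4}$$
This gives $\xi(r)>\xi_P$ in case (a).

*Case (c).* Let $\theta^*>0$. The integrand in (A.3) is first positive and then negative. So $\rho(\cdot,\theta^*)$ increases and then possibly decreases. For any constant $\lambda$, the function $\rho-\lambda$ therefore has at most two sign changes, and if it has two, the pattern is $-,+,-$.

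The kernel $\cosh(r\ell)=\sum_jr^{2j}\ell^{2j}/(2j)!$ is totally positive on $[0,\infty)^2$, being a composition of totally positive power kernels. Integration against such a kernel cannot increase the number of sign changes, and it preserves their order when the number is unchanged (Karlin, 1968, Chapter 5, Theorem 3.1). By (A.1), $\xi(r)-\lambda$ never shows the pattern $+,-,+$ on $r\ge0$. This is quasi-concavity. For $\theta^*<0$ all signs are reversed. ∎

### A.3 Proof of Theorem 2

Put $U_i=1-X_i$, $Z=\sum_iN_iU_i=M-Y$, $A=M-S$ and $x=M-t$. Then $A<x<M$ and $\Pr(Y\le t)=\Pr(Z\ge x)$. For $L\ge x$ define
$$h(L)=\Pr(LU\ge x),\qquad U\sim\mathrm{Beta}(A,L-A).$$
The expression maximized in (2) is $h(M-w)$.

**Step 1: Reduction to one beta variable.** Condition on all differences $\operatorname{logit}U_i-\operatorname{logit}U_1$. The vector of logits then lies on a line with direction $(1,\dots,1)$, along which $Z$ increases from $0$ to $M$. Parametrize the line by the common shift $u$, with the origin chosen so that $Z(0)=x$. Writing $p_i=U_i(0)$, we have
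$$Z(u)=\sum_i\frac{N_ip_i}{p_i+(1-p_i)\exp(-u)}.$$
The conditional density $f$ of $u$ satisfies $(\log f)'=A-Z(u)$.

The weights $N_ip_i/x$ sum to one. Put $\bar p=\sum_iN_ip_i^2/x\in(0,1)$. Jensen's inequality for $y\mapsto1/y$ gives
$$Z(u)\ge Z_*(u):=\frac{x}{\bar p+(1-\bar p)\exp(-u)}\qquad\text{for all real }u.$$

Let $L=x/\bar p=(\sum_iN_ip_i)^2/\sum_iN_ip_i^2$. Then $L>x$, and $L\le M$ by the Cauchy–Schwarz inequality. Since $\operatorname{logit}(Z_*/L)=u+\operatorname{logit}\bar p$, the density $f_*$ with $(\log f_*)'=A-Z_*(u)$ makes $Z_*/L$ a $\mathrm{Beta}(A,L-A)$ variable.

Now $(\log(f/f_*))'=Z_*-Z\le0$, so $u$ is stochastically smaller under $f$ than under $f_*$. Because $Z(0)=Z_*(0)=x$,
$$\Pr(Z\ge x\mid\text{differences})=\int_0^\infty f\le\int_0^\infty f_*=h(L)\le\max_{[x,M]}h.$$
Averaging proves (2).

**Step 2: The bound is the supremum.** The value $h(M)$ is attained with $K=1$. For $x\le L<M$, take $K=2$ with $N_1=L$ and $N_2=M-L$. Give $U_1$ and $U_2$ first shape parameters $A-\varepsilon$ and $\varepsilon$. As $\varepsilon\downarrow0$, $U_2\to0$ in probability, so $\Pr(Z\ge x)\to h(L)$.

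**Step 3: $h$ is nondecreasing if $x\ge A+1$.** Fix $L>x$. Put $z=x/L$ and $B=L-A>1$, and now let $f$ be the density of $U\sim\mathrm{Beta}(A,B)$. Define
$$\Psi(v)=\operatorname{Cov}(1_{U>z},1_{U>v})\ge0,\qquad \mu_j=\int_0^1\Psi(v)(1-v)^{-j}dv.$$
By Fubini's theorem, $\mu_0,\mu_1,\mu_2$ are the covariances of $1_{U>z}$ with $U$, $-\log(1-U)$ and $1/(1-U)$, respectively. Differentiating $h(L)=\int_{x/L}^1f$ in both the lower limit and the shape parameter gives
$$h'(L)=zf(z)/L-\mu_1.$$

The beta density satisfies
$$\{v(1-v)f\}'=(A-Lv)f,\qquad (vf)'=\Big(L-1-\frac{B-1}{1-v}\Big)f.$$
Both $v(1-v)f$ and $vf$ vanish at $0$ and $1$. Integrating these identities over $(0,1)$ and over $(z,1)$ gives
$$\mu_0=\frac{z(1-z)f(z)}{L},\qquad\mu_2=\frac{zf(z)}{B-1}.$$
By the Cauchy–Schwarz inequality and $x\ge A+1$,
$$\mu_1^2\le\mu_0\mu_2=\Big(\frac{zf(z)}{L}\Big)^2\,\frac{L-x}{L-A-1}\le\Big(\frac{zf(z)}{L}\Big)^2.$$
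So $h'(L)\ge0$. The condition $x\ge A+1$ is the same as $t\le S-1$, which proves (3). ∎

### A.4 Proof of Theorem 3

Let $N$ be the common size. We may assume $t>0$ and $K\ge2$. By symmetry, it suffices to show that $\Pr(Y>t)$ is nondecreasing in $|s_1-s_2|$ when $s_1+s_2$ and the other $s_i$ are fixed. Use the notation of A.1 for the pair $(X_1,X_2)$.

Let $\Phi$ be smooth, with $\Phi'\ge0$ compactly supported in $(0,t)$. Put
$$\phi(\tau)=E\,\Phi\Big(N+N\tau+N\sum_{i\ge3}X_i\Big),$$
so that $E\Phi(Y)=E\rho_\phi(\kappa)$. We claim that $R_\phi\le0$.

Write $R_\phi(\kappa)$ as an integral over $u$ and the logits of $X_3,\dots,X_K$. Substitute $\operatorname{logit}X_i=u+\ell_i$, where $\ell_1=\ell$ and $\ell_2=-\ell$, and put
$$\Lambda(u)=N\sum_{i=1}^K\log(1+\exp(u+\ell_i)).$$
Then $Y=\Lambda'(u)$. By Fubini's theorem, $R_\phi(\kappa)$ is a positive mixture, over $\ell_3,\dots,\ell_K$, of the integrals
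$$\int\Phi''(\Lambda'(u))\,D^{-2}\exp(Su-\Lambda(u))\,du=\int\Phi''(y)p(y)\,dy=-\int\Phi'(y)p'(y)\,dy,$$
where $p(\Lambda'(u))=D^{-2}\exp(Su-\Lambda(u))/\Lambda''(u)$.

We have $\Lambda''=N\sum_iX_i(1-X_i)$ and $\Lambda'''=N\sum_iX_i(1-X_i)(1-2X_i)$, so $|\Lambda'''|<\Lambda''$. Also $|T|<1$. Hence, with $y=\Lambda'(u)$,
$$\partial_u\log p(y)=S-y-2T-\Lambda'''/\Lambda''>S-y-3.$$
Thus $p'>0$ on $(0,t)$, which proves the claim.

By Lemma 1, $\rho_\phi$ is nondecreasing. By (A.1), $E\Phi(Y)$ is nondecreasing in $|s_1-s_2|$. Finally, let $\Phi$ converge boundedly to the indicator of $[t,\infty)$, and note that $Y$ has no atoms. ∎

### A.5 Proof of Proposition 1

Let $G_\alpha$ be a gamma variable with shape $\alpha$, unit rate and density $\gamma_\alpha$. Let $Z_{N,\alpha}$ be $N$ times a $\mathrm{Beta}(\alpha,N-\alpha)$ variable. For fixed $\alpha$ and $z\le N^{1/8}$, the ratio of its density to $\gamma_\alpha(z)$ is
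$$\frac{\Gamma(N)\exp z}{\Gamma(N-\alpha)N^\alpha}\Big(1-\frac zN\Big)^{N-\alpha-1}=1-\frac{\alpha(\alpha+1)-2(\alpha+1)z+z^2}{2N}+O\Big(\frac{1+z^4}{N^2}\Big).$$
For larger $z$, both densities are $O(z^{\alpha-1}\exp(-z/2))$. So the density of $Z_{N,\alpha}$ is
$$\gamma_\alpha-\frac{\alpha(\alpha+1)}{2N}(\gamma_\alpha-2\gamma_{\alpha+1}+\gamma_{\alpha+2})+O(N^{-2})\quad\text{in }L^1.$$
Since $\gamma_6''=\gamma_4-2\gamma_5+\gamma_6$, the variable $Z_{2N,4}$ and the independent sums $Z_{N,2}+Z_{N,2}'$ and $Z_{N,1}+Z_{N,3}$ have densities
$$\gamma_4-\frac{\sigma}{2N}\gamma_6''+O(N^{-2})\quad\text{in }L^1,\qquad \sigma=10,\ 12,\ 14\ \text{respectively}.\tag{A.5}$$

*The constant 1.* Take $a=b=1$, $m=n-2$ and $\theta^*=(m-\Delta)/N$. The tables $(k_1,k_0)=(n-1,1)$ and $(n,2)$ have $r=0$ and $r=2$. The numbers $\xi_P$, $\xi(0)$ and $\xi(2)$ are the probabilities that the three variables in (A.5) lie below $4+\Delta$. They equal
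$$\Pr(G_4<4+\Delta)-\frac{\sigma}{2N}\gamma_6'(4+\Delta)+O(N^{-2}).$$
Since $\gamma_6'>0$ on $(0,5)$, we get $\xi(2)<\xi(0)<\xi_P$ for $\Delta\in(0,1)$ and large $n$.

*The constant 3.* The vector $(N-1,N-3,s)$ majorizes $(N-2,N-2,s)$. Fix $s>2$ and take $t=S-\Delta$. By (A.5), the value of $\Pr(Y>t)$ at the first vector minus its value at the second is
$$-N^{-1}E\gamma_6'(G_s-s+4+\Delta)+O(N^{-2}).$$
Integrate by parts and use $\gamma_s'(y)=\gamma_{s-1}(y)(s-1-y)/(s-1)$. The coefficient of $N^{-1}$ becomes
$$\frac1{s-1}E\big[\gamma_{s-1}(s+G_6-4-\Delta)\,(3+\Delta-G_6)\big].$$
As $s\to\infty$, $\sqrt{2\pi s}\,\gamma_{s-1}(s+v)\to1$ for each $v$, and it is bounded uniformly in $v$. Since $EG_6=6$, the coefficient has the sign of $\Delta-3$ for large $s$. For $\Delta<3$ this contradicts Schur-convexity once $N$ is large. ∎

### A.6 Proof of Proposition 2

We use Stein's method for the beta distribution (see Goldstein and Reinert, 2013). For Lipschitz $g$, integration by parts gives
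$$E[(NX_i-s_i)g(X_i)]=E[X_i(1-X_i)g'(X_i)].\tag{A.6}$$
Put $\bar X=(X_1+X_2)/2$, $W=(X_1-X_2)/2$ and $V=\bar X(1-\bar X)$. Then $X_i(1-X_i)=V-W^2\pm W(1-2\bar X)$, with the plus sign for $i=1$.

Let $x_0=(1+\theta^*)/2$ and $S=N+m$. Let $F$ and $f$ be the distribution function and density of $\mathrm{Beta}(S,2N-S)$. Define
$$\psi(x)=\frac{F(\min(x,x_0))-F(x)F(x_0)}{x(1-x)f(x)}\ge0.$$
This function is continuous, and it extends smoothly to $[0,x_0]$ and to $[x_0,1]$, so it is Lipschitz. It solves
$$x(1-x)\psi'+(S-2Nx)\psi=1_{x\le x_0}-F(x_0).\tag{A.7}$$
We have $(S-2Nx)F(x)\le\int_0^x(S-2Nv)f(v)\,dv=x(1-x)f(x)$. Therefore $(S-2Nx)\psi\le1-F(x_0)$, and (A.7) gives $x(1-x)\psi'\ge-1$.

Apply (A.6) to $\psi(\bar X)$ in each coordinate and add. This gives $E[(2N\bar X-S)\psi(\bar X)]=E[(V-W^2)\psi'(\bar X)]$. Taking expectations in (A.7) then yields
$$\xi(r)-\xi_P=-E[W^2\psi'(\bar X)]\le Q:=E[W^2/V].$$

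Next let $\zeta=W/V$. We have $|\zeta|\le2$ and $|X_i(1-X_i)\,\partial\zeta/\partial X_i|\le3$, and $\zeta$ is smooth in each coordinate on $[0,1]$ when the other is fixed in $(0,1)$. Apply (A.6) to $\zeta$ in each coordinate and subtract:
$$2NQ-rE\zeta=E\Big[\frac{V-W^2}{V}-\frac{W^2(1-2\bar X)^2}{V^2}\Big]=1+3Q-E\zeta^2.$$
The last step uses $(1-2\bar X)^2=1-4V$. Hence
$$(2N-3)Q=1+E[r\zeta-\zeta^2]\le1+r^2/4.$$
∎

### A.7 Proof of Corollary 2

Here $\xi=\Pr(G_{a+k_1}-G'_{a+k_0}>(n+b)\theta^*)$, with independent gamma variables. The case $\theta^*=m=0$ is trivial. Otherwise, apply Theorem 1(a) with a large auxiliary size $N'$, shapes $s_1=a+k_1$ and $s_2=N'-a-k_0$, and margin $(n+b)\theta^*/N'$.

The surplus of this problem is $\Delta$, and either hypothesis gives $\Delta\ge\Delta_+$. Its imbalance satisfies $|r|=N'-2a-2k_0-m$, which decreases in $k_0$. So its confidence decreases in $k_0$. As $N'\to\infty$, $N'(X_1+X_2-1)$ converges in distribution to $G_{a+k_1}-G'_{a+k_0}$, and the monotonicity passes to the limit. The central limit theorem gives $\xi\to1/2$ as $k_0\to\infty$. ∎
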